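# Exact lifetime exponent of ceaseless dynamics in high-degree random networks of excitable nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory nodes allow a critical network of excitable nodes to remain active for a very long time. We determine how long. We consider frozen directed random networks with $N$ nodes, mean degree $k$, weights of order $1/k$ and a piecewise linear response, in the limit $k\to\infty$ with $k\le N/(\log N)^3$. When the mean row sum satisfies $0<\lambda\le1$, which includes the critical case, we prove that the lifetime is $\exp[(V+o(1))N/k]$. The constant $V$ solves an explicit variational problem and is positive exactly when the excitatory links alone are supercritical. At criticality, with uniformly distributed weights and an inhibitory fraction $\alpha$, we find $V\sim4(e-2)\alpha$ as $\alpha\to0$. As $\alpha\to1/2$, however, $V\sim\frac83\log\frac1{1-2\alpha}$, whereas the proposed scaling law grows like $(1-2\alpha)^{-1}$. Assigning signs to links instead of nodes leaves the branching function unchanged but raises $V$ to order $(1-2\alpha)^{-2}$. The branching function therefore does not determine the lifetime.

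---

Networks of excitable nodes are a basic model of the spread of neural activity, particularly near the critical point where each active node has one successor on average [1]. With excitation alone, activity at that point soon dies out. Larremore, Shew, Ott, Sorrentino and Restrepo [2] discovered that it becomes effectively ceaseless when a fraction $\alpha$ of the nodes is inhibitory. They explained this through the branching function $\Lambda(S)$, the expected growth factor of the active fraction $S$. Modeling $S$ as a diffusion whose drift is set by $\Lambda$, they proposed the lifetime

$$
\tau\sim C_1\exp\left\{C_2\frac Nk\,\frac{\alpha}{(1-2\alpha)(1-\alpha)}\right\} \tag{1}
$$

for $N$ nodes of mean degree $k$. The same description was later used to compute the entropy of activity [3]. Annealed calculations and simulations have placed such dynamics within a whole low-activity phase [4,5], and long finite lifetimes have been studied in spiking networks [6,7]. The closest rigorous results concern the threshold contact process on a directed random graph [8,9]. They give a lower bound $e^{cN}$ with an unspecified constant, and they rely on monotonicity and duality, which inhibition destroys.

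In this Letter we find the exact lifetime exponent on a frozen network of large degree. The answer confirms the scale $N/k$ in Eq. (1), and its dependence on $\alpha$ when $\alpha$ is small. It also shows that Eq. (1) fails when excitation and inhibition nearly cancel, because of a route to extinction that the branching function cannot detect.

We use the dynamics of Ref. [2]. Each node $v$ has a state $s_v(t)\in\{0,1\}$. Given $s(t)$, the nodes update independently, and

$$
s_v(t+1)=1\ \text{ with probability }\ \sigma\Big(\sum_m A_{vm}s_m(t)\Big),\qquad \sigma(h)=\min\{1,\max\{0,h\}\}. \tag{2}
$$

The lifetime $\tau$ is the first $t\ge1$ with $s(t)=0$.

The nodes have finitely many types, and type $a$ contains $\pi_aN+O(1)$ nodes, with $\pi_a>0$. Each link $m\to v$, $m\ne v$, is present independently with probability $k/N$. Its strength is $A_{vm}=w/k$, where $w$ is drawn independently from a law $\nu_a$ on $[-b,b]$ determined by the type $a$ of $m$. The matrix is drawn once and then kept fixed. Writing $h_\pm=\max\{\pm h,0\}$, put

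$$
u_a=\int w\,d\nu_a,\qquad \lambda=\sum_a\pi_au_a,\qquad \lambda^+=\sum_a\pi_a\int w_+\,d\nu_a .
$$

These are the parameters $\lambda$ and $\lambda^+$ of Ref. [2], namely the limiting mean row sums of $A$ and of its excitatory part.

Two examples will be compared. Let $W\ge0$ be bounded with mean one, let $0<\alpha<1/2$, and let $J=\lambda/(1-2\alpha)$. In the *node-signed* network, a fraction $1-\alpha$ of the nodes send weights distributed as $JW$, and the others send $-JW$. This is the model of Ref. [2], whose simulations take $W$ uniform on $[0,2]$. In the *link-signed* network there is only one type, and each link is negative independently with probability $\alpha$. A randomly chosen active set produces the same Poisson input statistics in both networks. They therefore have the same branching function, Eq. (4) of Ref. [2].

The lifetime is decided when the number of active nodes is of order $n=N/k$. Suppose that $nz_a$ nodes of type $a$ are active. Let $X_z$ be a sum of independent weights, of which a Poisson$(z_a)$ number come from $\nu_a$ for each $a$. The expected number of nodes active at the next step is approximately $nF(z)$, where

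$$
F(z)=\mathbb E\,(X_z)_+ . \tag{3}
$$

When $nx$ nodes are expected to fire, the cost of obtaining the counts $nz$ instead is

$$
I(z|x)=\sum_a\Big(z_a\log\frac{z_a}{\pi_ax}-z_a+\pi_ax\Big). \tag{4}
$$

Here $I(0|0)=0$, and $I(z|0)=\infty$ for $z\neq0$. We define the *extinction cost* $U$ and its supremum $V$ by

$$
U(x)=\inf\Big\{\sum_{t=0}^{T}I(z_t|x_t):\ T\ge0,\ x_0=x,\ x_{t+1}=F(z_t),\ z_T=0\Big\},\qquad V=\sup_{x>0}U(x). \tag{5}
$$

Our main result is that $V$ is the lifetime exponent.

**Theorem 1.** *Fix the $\pi_a$ and $\nu_a$. Let $N\to\infty$ with $k\to\infty$ and $k\le N/(\log N)^3$. Initially, activate each node independently with probability $S_0\in[1/k,1]$.*

*(i) If $0<\lambda\le1$, then*
$$
\frac kN\log\tau\longrightarrow V\quad\text{in probability.}
$$
*The constant $V$ is finite, and it is positive if and only if $\lambda^+>1$.*

*(ii) If $\lambda>1$, there is $c>0$ such that $\tau\ge e^{cN}$ with probability tending to one.*

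The lifetime thus has two transitions. At $\lambda^+=1$ it becomes exponential in $N/k$, and beyond $\lambda=1$ it becomes at least exponential in $N$. Since $k$ may grow arbitrarily slowly, the theorem also covers the limit $N\to\infty$ followed by $k\to\infty$.

On the critical line, we can solve the variational problem at both ends of the range of $\alpha$.

**Theorem 2.** *Let $\lambda=1$, and let $W_1,W_2,\dots$ be independent copies of $W$.*

*(i) For the node-signed network, as $\alpha\to0$,*
$$
V\sim2\alpha\sum_{j\ge0}\mathbb E\,(W-W_1-\dots-W_j)_+ .
$$

*(ii) For the node-signed network, as $\alpha\to1/2$,*
$$
V\sim2\,\mathbb E[W^2]\,\log\frac1{1-2\alpha}.
$$

*(iii) For the link-signed network, $(1-2\alpha)^2V$ stays between two positive constants as $\alpha\to1/2$.*

For uniform $W$, the $j$th term in (i) is $2/(j+2)!$. The constant in Eq. (1) at small $\alpha$ is therefore $C_2=4(e-2)\approx2.87$. Part (ii) shows that no constant $C_2$ works for all $\alpha$. This does not conflict with the simulations in Ref. [2], which cover $\alpha\le0.3$.

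The logarithm has a simple explanation. Near $\alpha=1/2$, rectification pushes activity up until each node has of order $J^2$ active inputs, a scale also noted in Ref. [3]. At this level $x$, an excess $\delta$ of inhibitory over excitatory activity costs about $\delta^2/2x$. It reduces the next step's activity by a factor of about $\exp(-\delta^2/2x\mathbb E[W^2])$. One volley with a small relative excess of inhibitory nodes can thus remove the whole factor $J^2$, at cost $2\mathbb E[W^2]\log J$. Sensitivity to this imbalance is familiar from balanced amplification [10,11], and here it sets the lifetime. A link-signed network has no such variable. It must reduce its total activity directly, at a cost of order $J^2$.

The variational formula (5) follows the theory of randomly perturbed dynamical systems [12–14]. Two difficulties arise in proving it on a frozen network. First, the same links are used exponentially many times, so the state cannot be assumed independent of them. At activity of order $1/k$, however, there are only $e^{o(N)}$ configurations, and Eq. (3) holds for all of them at once. Second, critical activity can wander over the whole plateau where $\Lambda\approx1$. An overlooked drift of order $1/k$ there could change the exponent, and counting configurations does not give that precision. We construct a corrected measure of activity whose upward drift is small enough for the plateau to be crossed at negligible cost. Complete proofs are in the Supplementary Material.

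In summary, the lifetime of ceaseless activity in these networks depends on the composition of the active set as well as its size. A measured branching function cannot by itself predict how long activity will persist, which suggests recording excitatory and inhibitory populations separately. Our results do not give the exact exponent at fixed $k$, the prefactor, or the avalanche statistics. They also leave open the balanced networks with weights of order $k^{-1/2}$ [15]. For those, extrapolating Theorem 2(ii) suggests, but does not prove, a lifetime exponent of order $(N/k)\log k$.

---

# Supplementary Material

Throughout, $n=N/k\ge(\log N)^3$ and $N$ is large. Constants $C,c>0$ may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. The all-ones vector is $\mathbf 1$. We often use $(|t|-a)_+\le|t|^j/a^{j-1}$ for $a>0$ and $j\ge1$.

## Properties of the extinction cost

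The function $F$ is $b$-Lipschitz in the $\ell^1$ norm, and $F(z)\ge\sum_au_az_a$. The cost $I$ is jointly lower semicontinuous, with compact sublevel sets when $x$ is restricted to a compact set. With $D=\sum_a|z_a-\pi_ax|$,

$$
\frac{D^2}{2(x+D)}\le\sum_a\frac{(z_a-\pi_ax)^2}{2\max\{z_a,\pi_ax\}}\le I(z|x)\le\sum_a\frac{(z_a-\pi_ax)^2}{\pi_ax}. \tag{S1}
$$

Steps of zero cost follow the mean map $\phi(x)=F(\pi x)$.

**Lemma 1.** *Let $0<\lambda\le1$.*

*(a) $U$ is continuous on $(0,\infty)$, $U(x)\le x$, and $U(x)\le U(\phi(x))$. The map $\phi$ is nondecreasing, and $\phi(x)/x$ is nonincreasing and at most $\lambda^+$.*

*(b) $V>0$ if and only if $\lambda^+>1$.*

*(c) If $\lambda<1<\lambda^+$, all positive orbits of $\phi$ converge to a point $x_*>0$, and $V=U(x_*)$.*

*(d) If $\lambda=1<\lambda^+$, all positive orbits increase to infinity. With $\kappa=\sum_a\pi_au_a^2$ and $C$ depending only on $\min_a\pi_a$,*
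$$
V\le U(x)+\frac{Cb^4}{\kappa x}\qquad\text{for }x\ge Cb^2. \tag{S2}
$$

*Proof.* (a) We have $U(x)=\inf_z[I(z|x)+U(F(z))]$. Taking $z=0$ and $z=\pi x$ gives the two inequalities. Moreover, $U(x)-x$ is a finite-valued infimum of affine functions of $\log x$, so it is continuous.

The process $x\mapsto X_{\pi x}$ has independent increments of nonnegative mean, so $\phi$ is nondecreasing by Jensen's inequality. Let $\Sigma_j$ be a sum of $j$ independent weights of law $\sum_a\pi_a\nu_a$. Then

$$
\frac{\phi(x)}x=\sum_{j\ge1}e^{-x}\frac{x^{j-1}}{(j-1)!}\,\mathbb E\Big(\frac{\Sigma_j}j\Big)_+ . \tag{S3}
$$

By exchangeability and Jensen's inequality, the expectations are nonincreasing in $j$. They start at $\lambda^+$ and tend to $\lambda$. Hence $\phi(x)/x$ decreases from $\lambda^+$ to $\lambda$, strictly if these differ. This proves (a), (c) and the first assertion of (d).

(b) Suppose $\lambda^+\le1$. If $\lambda<1$, all orbits tend to zero, so $U=0$. If $\lambda=1$, then $\phi(x)=x$. Repeatedly choosing $z=(1-\epsilon)\pi x$ gives $U(x)\le\epsilon x$ by (S1), so again $U=0$.

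If $\lambda^+>1$, choose $x_1$ with $\phi(x_1)>x_1$. Every path from $x_1$ to zero has a step with $x\ge x_1\ge F(z)$. The cost of such a step is bounded away from zero. For bounded $x$ this follows from compactness and $\phi(x)>x_1$. For large $x$ it follows from (S1), since $bD\ge\lambda x-x_1$.

(d) Take $z_a=\pi_a(x-\delta u_a/\kappa)$ with $0\le\delta\le64b^4/x$. Since $\kappa\ge1$, we have $|u_a|/\kappa\le\pi_a^{-1/2}$. For $x\ge Cb^2$, it follows that $z_a\ge0$ and $\delta\le x/2$. The variable $X_z$ has mean $x-\delta$ and fourth central moment at most $4b^4x^2$. Thus

$$
x-\delta\le F(z)\le x-\delta+32b^4/x,\qquad I(z|x)\le\delta^2/(\kappa x).
$$

By continuity in $\delta$, every point of $[x-32b^4/x,\,x]$ can be reached at cost at most $Cb^8/(\kappa x^3)$. Summing these costs, we can descend from any larger value to $x$ at cost at most $Cb^4/(\kappa x)$. Every positive starting point reaches a value larger than $x$ for free, which proves (S2). ∎

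## Estimates for the random network

Let $|s|$ be the number of active nodes, and let $nz_a(s)$ be the number of type $a$. Let $u\in\mathbb R^N$ have entry $u_a$ at nodes of type $a$, and put $\mu(y)=u\cdot y/N$.

Obtain $B$ from $A$ by setting to zero every row and column with more than $2k$ links. The absolute row and column sums of $B$ are at most $2b$. Put

$$
\bar B=B-\mathbf 1u^{\mathsf T}/N,\qquad \rho=B\mathbf 1,\qquad \ell=B^{\mathsf T}u .
$$

Let $\rho_*$ be distributed as a row sum of $A$ with the self-link allowed.

**Lemma 2.** *With probability tending to one, the following hold, with deterministic error bounds.*

*(a) $\sum_{v,m}|A_{vm}-B_{vm}|\le Nk^{-10}$ and $\|\bar B\|\le Ck^{-1/2}$.*

*(b) For some $R_N\to\infty$ with $R_N\le k^{1/4}$, uniformly over all $s$ with $|s|\le R_Nn$ and all types $a$,*
$$
n^{-1}\sum_{v\in a}\sigma((As)_v)=\pi_aF(z(s))+o(1).
$$

*(c) Every set of $j$ nodes, $1\le j\le n$, has at most $8j(k+\log(N/j))$ outgoing links. Fewer than $j/2$ nodes receive at least $k/2b$ links from it.*

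*(d) If $\lambda=1$, then $\sum_v[(\rho_v-1)^4+(\ell_v-u_v)^4]\le Nk^{-3/2}$. Moreover, the quantities*
$$
u\cdot(B\mathbf 1-\mathbf 1),\qquad u\cdot(B^2\mathbf 1-B\mathbf 1),\qquad \sum_{v\in a}\big[f(\rho_v)-\mathbb Ef(\rho_*)\big]
$$
*are $o(n/\log k)$, the last uniformly over types $a$ and 1-Lipschitz functions $f$.*

*Proof.* (a) By Chernoff's bound, the expected number of deleted rows and columns is $O(Ne^{-ck})$. So are the expected sums of the absolute entries of $A-B$ and $A^2-B^2$. All three quantities are therefore at most $Nk^{-10}$ with probability tending to one.

For the norm we use Theorem 2.1 of Ref. [16]. Consider a graph on $N'$ vertices with independent edges of probabilities $p_{ij}$, and put $d=N'\max p_{ij}$. With probability at least $1-1/N'$, the following holds. After deleting edges incident to any set of at most $10N'/d$ vertices, the adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of its original mean, where $d'$ is the new maximal degree.

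For $0<t<b$, apply this to the two bipartite graphs with edge sets $\{(v,m):\pm kA_{vm}>t\}$. After our deletions, the deviation is at most $C\sqrt k$ outside an event of probability $1/N$, and it is always at most $3k$. By Fubini's theorem and Markov's inequality, the exceptional $t$ have measure at most $N^{-1/2}$ with probability tending to one. Integrating over $t$ gives $\|B-\mathbb EA\|\le Ck^{-1/2}$. The missing diagonal contributes $O(1/N)$.

(b) Fix $R$ and a configuration with $|s|\le Rn$. The variables $k\sigma((As)_v)$ are independent. Each is dominated by $b$ times a binomial variable of mean at most $R$. By Poisson approximation, their means are $F(z(s))+o(1)$, uniformly in $s$. For any fixed error tolerance, Bernstein's inequality gives failure probability $e^{-cN}$. There are at most $(ek/R)^{Rn}=e^{o(N)}$ such configurations. Take a union bound, and then let $R$ grow and the tolerance shrink sufficiently slowly.

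(c) A fixed set has more than $y\ge8jk$ outgoing links with probability at most $e^{-y}$. There are at most $(eN/j)^j$ sets, which gives the first claim. For the second, a union bound over the set and $\lceil j/2\rceil$ receivers gives failure probability at most

$$
\sum_{j\le n}\Big[(eN/j)^2(2ebj/N)^{k/4b}\Big]^j\longrightarrow0 .
$$

(d) By the estimates in (a) and the boundedness of $\rho$ and $\ell$, we may work with $A$ in place of $B$. The fourth moments are $O(k^{-2})$, so Markov's inequality gives the first claim.

The sum $u\cdot(A\mathbf 1-\mathbf 1)$ has mean $O(1)$ and variance $O(n)$. With $Z=A-\mathbb EA$, the second quantity equals this sum plus $u\cdot Z^2\mathbf 1$, up to an error of expected size $O(1)$. The products $Z_{vm}Z_{mi}$ have mean zero, and they are orthogonal unless they use the same two entries. Hence $u\cdot Z^2\mathbf 1$ has variance $O(N/k^2)$.

Within a type, the row sums are independent with a common distribution function $P$. Their law is within Wasserstein distance $O(1/N)$ of the law of $\rho_*$. The Wasserstein distance is the $L^1$ distance between distribution functions. Thus the supremum of the third quantity over $f$ has mean at most

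$$
\sqrt N\int\sqrt{P(1-P)}+O(1)=O(\sqrt n),
$$

by the fourth moment bound. All three quantities for $B$ are therefore $O(n^{0.6}+Nk^{-10})$ with probability tending to one. This is $o(n/\log k)$. ∎

From now on we fix a sequence of networks with these properties. All probabilities refer to the dynamics.

## Reduction to a single variable

We follow the vector of firing probabilities, given by $p(0)=S_0\mathbf 1$ and $p(t+1)=\sigma(As(t))$. For a vector $p$, write $\bar p$ for its average and $x=k\bar p$. A single step draws independent states $s_v$ with means $p_v$ and produces $p'=\sigma(As)$, with corresponding value $x'$. Lemma 2(a) gives

$$
\|p'-\sigma(\mu(s))\mathbf 1\|^2\le C\big(|s|/k+Nk^{-10}\big). \tag{S4}
$$

Call $p$ *mixed* if

$$
\Big|n^{-1}\sum_{v\in a}p_v-\pi_ax\Big|\le\epsilon_N\ \text{ for all }a,\qquad \|p\|^2\le\epsilon_Nn .
$$

By Lemma 2(b) and (S4), we can choose $\epsilon_N\to0$ so that $p'$ is mixed whenever $|s|\le R_Nn$. We also arrange that $p(0)$ is mixed whenever $kS_0\le R_N$.

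If $x\ge1$ and $|s|\le2nx$, the right side of (S4) is at most $C_0N\bar p/k$. Put $K=2C_0/\min\{\lambda,1\}$. Call $p$ *flat* if $\|p-\bar p\mathbf 1\|^2\le KN\bar p/k$, and *nearly flat* if this holds with $4K$. Then

$$
x\ge1\ \text{ and }\ |s|\le2nx\quad\Longrightarrow\quad p'\text{ is flat, or }\ x'<\tfrac12\min\{\lambda,1\}\,x . \tag{S5}
$$

Fix $\eta_0\in(0,1/2)$. When $\lambda\ne1$, take it small enough that $(1\pm\eta_0)\lambda$ lie on the same side of 1 as $\lambda$.

**Lemma 3.** *There are $M_0,c>0$ with the following property. If $p$ is nearly flat or mixed and $x\ge M_0$, then with probability at least $1-3e^{-cnx}$ the vector $p'$ is flat and*
$$
(1-\eta_0)\min\{\lambda x,k\}\le x'\le(1+\eta_0)\lambda x .
$$

*Proof.* Either hypothesis gives $\mu(p)=\lambda\bar p\,[1+O(x^{-1/2})+o(1)]$. By Bernstein's inequality, with the stated probability we have $|s|\le2nx$ and $|\mu(s)-\mu(p)|\le\eta_0\lambda\bar p/4$. On this event, (S4) gives $|\bar p'-\sigma(\mu(s))|\le C\bar p\,x^{-1/2}$. The bounds on $x'$ follow for large $M_0$, and flatness follows from (S5). ∎

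**Lemma 4.** *Fix $T$, and start from mixed vectors with $x\to x_0<\infty$. The sequence $(z(s(t)),x(t+1))_{t\le T}$ satisfies a large deviation principle with speed $n$. Its good rate function is $\sum_tI(z_t|x_t)$ if $x_{t+1}=F(z_t)$ for all $t$, and is infinite otherwise.*

*Proof.* For mixed $p$ with bounded $x$, and fixed $\theta$,

$$
n^{-1}\log\mathbb E\,e^{n\theta\cdot z(s)}=n^{-1}\sum_a\sum_{v\in a}\log\big[1+p_v(e^{\theta_a}-1)\big]=x\sum_a\pi_a(e^{\theta_a}-1)+o(1).
$$

The limit is finite and differentiable in $\theta$, with Legendre transform $I(\cdot|x)$. The Gärtner–Ellis theorem [17] gives the one-step principle along every sequence of mixed vectors for which $x$ converges. Since the sequence is arbitrary, the bounds for small balls hold uniformly over mixed vectors with $x$ sufficiently near a given value, up to any prescribed error.

If $z(s)$ is bounded, the next vector is mixed and $x'=F(z(s))+o(1)$. We can therefore multiply the one-step bounds, choosing the radii of the balls successively from the last step to the first. This gives the local upper and lower bounds around every path. Chernoff's bound, applied at each step, gives exponential tightness. ∎

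By passing to subsequences, we may use these bounds uniformly over starting values in a compact set.

## Crossing the critical plateau

Let $\lambda=1$. Our corrected measure of activity is $\Psi(p)=\ell\cdot p/N$. The entries of $\ell$ are bounded, and $\ell\cdot\mathbf 1=N+o(n)$. Hence, for nearly flat $p$ with $x\ge1$,

$$
|\Psi(p)-\bar p|\le C\sqrt{\bar p/k}. \tag{S6}
$$

Define

$$
\omega(r)=\min\big\{r,\ \max\{1-r,k^{-1/2}\}\big\},\qquad d(r)=\frac{\epsilon_N'}{k\log k}+\frac{K_1}{k^2r}.
$$

**Lemma 5.** *There are constants $M_1,K_1\ge1$ and a sequence $\epsilon_N'\to0$ such that every nearly flat $p$ with $x\ge M_1$ satisfies*
$$
\mathbb E\Psi(p')\le\Psi(p)+d(\bar p).
$$
*If also $1-\bar p\le K_2k^{-1/2}$ for a fixed $K_2$, then $\mathbb E\Psi(p')\le\Psi(p)-d(\bar p)$ for large $N$.*

*Proof.* Put $h=Bs$. Then

$$
N\Psi(p')=\ell\cdot h+\ell\cdot h_--\ell\cdot(h-\mathbf 1)_++O(Nk^{-10}).
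$$

Errors of size $o(n/\log k)$ will be absorbed into $\epsilon_N'$. We treat the three terms in turn.

*The linear term.* We have $\mathbb E[\ell\cdot h]-\ell\cdot p=e\cdot p$, where $e=B^{\mathsf T}(\ell-u)$. Lemma 2 gives $\|\ell-u\|\le C\sqrt{N/k}$ and $\mathbf 1\cdot(\ell-u)=o(n)$, so $\|e\|\le C\sqrt N/k$. Also $e\cdot\mathbf 1=u\cdot(B^2\mathbf 1-B\mathbf 1)$. Therefore

$$
|e\cdot p|\le|e\cdot\mathbf 1|+\|e\|\,\|p-\bar p\mathbf 1\|=o(n/\log k).
$$

*Rectification at zero.* Write

$$
h=\bar p\rho+\theta\mathbf 1+\xi+\xi',\qquad \theta=\mu(p-\bar p\mathbf 1),\quad \xi=\bar B(p-\bar p\mathbf 1),\quad \xi'=B(s-p).
$$

With $\omega=\omega(\bar p)$, we have

$$
|\theta|\le C\sqrt{\bar p/k},\qquad \|\xi\|^2\le CN\bar p/k^2,\qquad \sum_v\mathbb E\,\xi_v'^4\le CN\omega^2/k^2 . \tag{S7}
$$

The first two bounds follow from near flatness. For the third, let $q_m=p_m(1-p_m)$. Then $\sum_mq_m\le N\omega$ and $\|q\|^2\le CN\omega^2$. The variance $\varsigma_v$ of $\xi'_v$ is at most $(b/k)\sum_m|B_{vm}|q_m$, and $\mathbb E\,\xi_v'^4\le3\varsigma_v^2+(b/k)^2\varsigma_v$. Now use the bounded row and column sums of $B$, together with $\omega\ge1/k$.

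For large $M_1$ we have $|\theta|\le\bar p/4$. Then $(h_v)_-$ is at most the sum of the amounts by which $\bar p|\rho_v-1|$, $|\xi_v|$ and $|\xi'_v|$ exceed $\bar p/4$. Hence

$$
\mathbb E[\ell\cdot h_-]\le C\sum_v\Big[\bar p(\rho_v-1)^4+\frac{\xi_v^2}{\bar p}+\frac{\mathbb E\,\xi_v'^4}{\bar p^3}\Big]\le CNk^{-3/2}+\frac{CN}{k^2\bar p}.
$$

*Saturation at one.* This term can be large, and $\ell$ has both signs, so we must determine its sign. Put $y=\max\{1-\bar p,k^{-1/2}\}$ and $\chi=yk^{-1/8}$. By (S7),

$$
\sum_v\mathbb E\big[(|\xi_v|-\chi)_++(|\xi'_v|-\chi)_+\big]\le\frac{CN}{k^2\chi}+\frac{CNy^2}{k^2\chi^3}\le CNk^{-9/8}.
$$

Up to this total error, $(h_v-1)_+$ lies between the two values $(\bar p\rho_v+\theta-1\pm2\chi)_+$.

Next, $\ell_v\ge u_v-\frac12-8(\ell_v-u_v)^4$, and $h_v$ is bounded. We may thus replace $\ell_v$ by $u_v-\frac12$ in a lower bound, with error $CNk^{-3/2}$. Let $\gamma=\sum_a\pi_a(u_a-\frac12)_-$, so that $\sum_a\pi_a(u_a-\frac12)_+=\gamma+\frac12$. Put $Y=\bar p\rho_*+\theta-1$. Lemma 2(d) gives

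$$
\mathbb E[\ell\cdot(h-\mathbf 1)_+]\ge N\big[(\gamma+\tfrac12)\mathbb E(Y-2\chi)_+-\gamma\,\mathbb E(Y+2\chi)_+\big]-o(n/\log k).
$$

The bracket is at least

$$
Q=\tfrac12\mathbb E(Y-2\chi)_+-4\gamma\chi\,\mathbb P(Y>-2\chi).
$$

Suppose first that $y\ge k^{-1/2}\log k$. Then $Y>-2\chi$ requires $\rho_*>1+y/2$, so Bernstein's inequality gives $Q\ge-k^{-2}$.

Otherwise $\chi\le k^{-5/8}\log k$, and $Y$ has standard deviation of order $k^{-1/2}$. By the Berry–Esseen theorem [18], its distribution function is within $Ck^{-1/2}$ of a Gaussian one. Moving the threshold by $O(k^{-1/8}\log k)$ standard deviations changes any Gaussian tail probability exceeding $k^{-1/2}$ by a factor $1+o(1)$. Consequently,

$$
\mathbb P(Y>-2\chi)\le2\,\mathbb P\big(Y>(2+16\gamma)\chi\big)+Ck^{-1/2}.
$$

Since $\mathbb E(Y-2\chi)_+\ge16\gamma\chi\,\mathbb P(Y>(2+16\gamma)\chi)$, we obtain $Q\ge-Ck^{-9/8}\log k$. This proves the first assertion.

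If $1-\bar p\le K_2k^{-1/2}$, then $\mathbb EY=O(k^{-1/2})$. The same normal approximation gives $Q\ge ck^{-1/2}$. This is much larger than $d(\bar p)$, which proves the second assertion. ∎

Since $n/\log k\to\infty$, we may enlarge $\epsilon_N'$ so that $Nd(r)\to\infty$ uniformly in $r$.

**Lemma 6.** *Let $0<\lambda\le1$ and $\eta>0$. There is $M$ such that, from every $p$, the dynamics reaches $x\le M$ within $N^3$ steps with probability at least $e^{-\eta n}$.*

*Proof.* By (S5) and Chernoff's bound, with probability $1-o(1)$ we reach a flat vector or $x\le M$ within $O(\log k)$ steps. If $\lambda<1$, Lemma 3 finishes the proof. Assume $\lambda=1$.

*A small control.* Let $p$ be flat with $x>M$, and write $d=d(\bar p)$ and $\omega=\omega(\bar p)$. If $1-\bar p\le K_2k^{-1/2}$, leave the dynamics unchanged. Otherwise, draw $s$ with means

$$
\tilde p_v=p_v-K_3\frac d\omega\,\ell_vp_v(1-p_v).
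$$

Some type has $u_a\ge1$, and all but $o(N)$ of its nodes have $\ell_v\ge1/2$. By flatness, the fraction of nodes with $|p_v-\bar p|>\omega/2$ is at most $4K\max\{M^{-1},K_2^{-2}\}$. For large $K_2$ and $M$, it follows that $\sum_v\ell_v^2p_v(1-p_v)\ge cN\omega$. We can therefore choose $K_3$, independent of $M$, so that $\Psi(\tilde p)\le\Psi(p)-3d$.

We have $d/\omega\le K_1/M^2+o(1)$ and $\|\tilde p-p\|\le Cd\sqrt N$. For large $M$, the vector $\tilde p$ lies in $[0,1]^N$ and is nearly flat, with average at least $\bar p/2$. Lemma 5 shows that, in both cases, the controlled step satisfies

$$
\mathbb E\Psi(p')\le\Psi(p)-d .
$$

Its relative entropy with respect to the original step is at most

$$
\sum_{v:\,0<p_v<1}\frac{(\tilde p_v-p_v)^2}{p_v(1-p_v)}\le CNd^2/\omega .
$$

Changing one state changes $\ell\cdot\sigma(Bs)$ by at most $C$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Psi(p')\le C(\omega/N+k^{-20})$. By Lemma 3, $p'$ is flat except with probability $e^{-cn}$.

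*One stage.* Start from a flat vector with $\Psi=r$. Run the controlled dynamics for at most $L=\lceil C\omega(r)/d(r)\rceil\le Ck^2$ steps. Stop earlier if $|\Psi-r|\ge\omega(r)/2$, if $x\le M$, or if flatness fails. Call the stage successful if it ends at a flat vector with $\Psi\le r-\omega(r)/2$ or $x\le M$.

By (S6), the values of $\omega$ and $d$ before stopping are within constant factors of $\omega(r)$ and $d(r)$. The martingale part of $\Psi$ has total variance at most

$$
CL\big(\omega(r)/N+k^{-20}\big)=o\big(\omega(r)^2\big).
$$

By the maximal inequality, it stays below $\omega(r)/4$ in absolute value with probability $1-o(1)$. If the constant in $L$ is large, the negative drift then forces success, provided flatness persists. The stage thus succeeds with controlled probability $1-o(1)$.

The total relative entropy of the stage is at most $CNd(r)$. An event of controlled probability at least $1/2$ has original probability at least $\frac14\exp(-2\times\text{relative entropy})$. Success therefore has original probability at least $e^{-CNd(r)}$.

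*All stages.* Successive starting values satisfy $r_{j+1}\le r_j-\omega(r_j)/2$, and they lie in $[M/2k,\,1+Ck^{-1/2}]$. There are $O(\log k)$ of them, and below $1/2$ they decrease geometrically. Hence

$$
\sum_jNd(r_j)\le Cn\Big(\epsilon_N'+\frac{\log k}k+\frac1M\Big),
$$

where $C$ does not depend on $M$. Taking $M$ large proves the lemma. ∎

## Derivation of the lifetime exponent

We now prove Theorem 1. The assertions about $V$ are contained in Lemma 1. Fix a small $\eta>0$.

*Upper bound for $0<\lambda\le1$.* From any state, first apply Lemma 6. Once $x\le M$, we have $|s|\le2Mn$ with probability at least $1/2$. The next vector is then mixed, with bounded $x$. Apply Lemma 4 to a nearly optimal path in (5). With probability at least $e^{-n(V+\eta)}$, we reach $|s|\le\eta n$ within $N$ further steps.

It remains to silence these last nodes. Suppose that $j\le\eta n$ nodes are active. Require every node with firing probability at most $1/2$ to be silent at the next step. By Lemma 2(c), this has probability at least

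$$
\exp\Big(-2\sum_vp_v\Big)\ge\exp\Big[-Cj\Big(1+\frac{\log(N/j)}k\Big)\Big],
$$

and it leaves fewer than $j/2$ active nodes. Repeating the requirement ends all activity within $O(\log N)$ steps, with probability at least $e^{-C\eta n}$.

Thus every state dies within $2N^3$ steps with probability at least $e^{-n(V+C\eta)}$. Since $\log N=o(n)$, the Markov property gives $\tau\le e^{n(V+C'\eta)}$ with probability tending to one.

*Lower bound for $0<\lambda\le1$.* We may assume $\lambda^+>1$. Call an event negligible if its probability per step is at most $e^{-n(V+1)}$. With probability tending to one, no such event occurs in the first $e^{nV}$ steps.

Call $p$ *regular* if it is mixed, or if it is flat with $x\ge\lambda R_N/4$. The initial vector is regular. Regularity persists up to negligible events: use Chernoff's bound and Lemma 2(b) if $x\le R_N/2$, and Lemma 3 otherwise. In particular, Lemma 4 is available whenever $x$ is bounded.

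By Lemma 1, there is an open interval $G$ with $\inf G>\eta$ on whose closure $U\ge V-\eta$. It is a neighborhood of $x_*$ if $\lambda<1$, and a half-line if $\lambda=1$. For a large constant $L$, the following hold up to negligible events.

- If $\lambda=1$, a step from $x>L$ ends in $G$. This follows from Lemma 3.
- If $\lambda<1$, a step from $x\le L$ ends in $[0,L]$. Indeed, Lemma 3 gives $x'\le x$ above a large constant $M$. For $x\le M$, use Chernoff's bound and take $L$ much larger than $M$.

Orbits of $\phi$ leave the compact set $[\eta,L]\setminus G$ within a bounded time. By compactness and lower semicontinuity, paths that stay in it for that long have cost bounded away from zero. For large $T$, staying there for $T$ steps therefore costs more than $V$. A path from the closure of $G$ to $[0,\eta]$ costs at least $V-2\eta$, because $U(x)\le x$.

Lemma 4 now shows that, from a regular vector with $x\in G$, the dynamics returns to $G$ within $T+1$ steps except with probability $e^{-n(V-3\eta)}$. With probability tending to one, it makes $\lfloor e^{n(V-4\eta)}\rfloor$ returns in succession.

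Finally, $G$ is reached from the initial state with probability tending to one. If $\lambda<1$ and $x(0)>L$, Lemma 3 brings $x$ into $[\lambda L/2,L]$ within $O(\log k)$ steps. From a compact subset of $(0,\infty)$, Lemma 4 shows that $x$ follows $\phi$ into $G$. Letting $\eta\to0$ proves (i).

*The case $\lambda>1$.* Here $\phi(x)\ge\lambda x$. By Lemmas 4 and 3, with probability tending to one the dynamics reaches a flat vector with $x\ge k/2$ within $O(\log k)$ steps. By Lemma 3, this condition then fails with probability at most $3e^{-cN}$ per step. This proves (ii). ∎

## Derivation of $V$ for small $\alpha$

We prove Theorem 2(i). Let $H(y)$ be a sum of a Poisson$(y)$ number of independent copies of $W$. For the node-signed network,

$$
F(z)=J\,\mathbb E\big[H(z_E)-H'(z_I)\big]_+,
$$

where $H'$ is an independent copy of $H$. Put $g(x)=\mathbb E[W-H(x)]_+$. This function is continuous, takes values in $(0,1]$, and satisfies

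$$
\int_0^\infty g=\Gamma:=\sum_{j\ge0}\mathbb E(W-W_1-\dots-W_j)_+ .
$$

*Upper bound.* We descend along a reversed orbit of $\phi$. Let $\Delta(x)=\phi(x)-x$, and let $y_{j+1}=\phi(y_j)$ with $y_0>0$. Lemma 1(a) gives $\Delta(y_{j+1})\le\lambda^+\Delta(y_j)$. The choice $z=\pi y_j$ leads from $y_{j+2}$ to $y_{j+1}$. For $j\ge1$, its cost is at most

$$
\frac{(y_{j+2}-y_j)^2}{2y_j}\le\frac{(1+\lambda^+)^2}2\,\frac{\Delta(y_j)^2}{y_j}\le\frac{\lambda^+(1+\lambda^+)^2}2\int_{y_{j-1}}^{y_j}\frac{\Delta(x)}x\,dx .
$$

Sum over $j$, use (S2), and let $y_0\to0$. Since $\lambda^+\to1$ as $\alpha\to0$, Eq. (S3) gives

$$
V\le(2+o(1))\int_0^\infty\frac{\Delta(x)}x\,dx=(2+o(1))\sum_{j\ge1}\frac{\mathbb E(\Sigma_j)_-}j .
$$

For fixed $j$, the leading contribution to $\mathbb E(\Sigma_j)_-$ comes from exactly one negative weight. Thus

$$
\frac{\mathbb E(\Sigma_j)_-}{j\alpha}\longrightarrow\mathbb E(W-W_1-\dots-W_{j-1})_+ .
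$$

For $\alpha\le1/4$, the left side is at most $b\,\mathbb P(\Sigma_{j-1}<b)\le Ce^{-cj}$. Dominated convergence yields $V\le(2\Gamma+o(1))\alpha$.

*Lower bound.* Fix $L>0$ and $\eta\in(0,1)$, and put

$$
U_0(x)=(2-\eta)\alpha\int_0^{\min\{x,L\}}g .
$$

We claim that, for small $\alpha$,

$$
U_0(x)\le I(z|x)+U_0(F(z))\qquad\text{for all }x,z. \tag{S8}
$$

Summing (S8) along a path gives $V\ge U_0(L)$. Letting $\alpha\to0$, and then $L\to\infty$ and $\eta\to0$, completes the proof.

Suppose that (S8) fails. Then $F(z)<\min\{x,L\}$. Since $F(\pi x)\ge x$,

$$
I(z|x)<2\alpha\,(x-F(z))\le2\alpha bD .
$$

By (S1), this forces $D=O(\alpha x)$, and then $z_I=\alpha x(1+O(\sqrt\alpha))$. It also gives $x-F(z)=O(\alpha x)$, so $x\le2L$. Write $z_E=(1-\alpha+\zeta)x$, where $\zeta=O(\alpha)$.

Subadditivity of $w\mapsto\min\{H(z_E),w\}$ gives

$$
F(z)\ge J\big[z_E-z_I(1-g(z_E))\big]=x\big[1+\zeta+\alpha g(x)+o(\alpha)\big].
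$$

Also $I(z|x)\ge x[\zeta^2/2-o(\alpha^2)]$ by (S1). The errors are uniform for $x\le2L$. With $\vartheta=(2-\eta)\alpha g(x)$, we obtain

$$
\frac{I(z|x)+U_0(F(z))-U_0(x)}x\ge\frac{\zeta^2}2+\vartheta\big(\zeta+\alpha g(x)\big)-o(\alpha^2)\ge\frac{\eta(2-\eta)}2\alpha^2g(x)^2-o(\alpha^2).
$$

The right side is positive for small $\alpha$, a contradiction. ∎

## Derivation of $V$ near $\alpha=1/2$

We prove Theorem 2(ii) and (iii). Now $J=1/(1-2\alpha)\to\infty$, and constants depend only on $W$ and on $\eta$ where indicated. Put $\beta=\mathbb E[W^2]$. The variable $Y=H(z_E)-H'(z_I)$ has mean $z_E-z_I$ and variance $\beta(z_E+z_I)$, and $F(z)=J\,\mathbb EY_+$.

*Upper bound for the node-signed network.* Here $b=O(J)$ and $\kappa=J^2$. By (S2), $V\le U(x)+O(1)$ at $x=CJ^2$. Choose the volley

$$
z_E+z_I=x,\qquad z_I-z_E=\delta:=2\sqrt{\beta x\log J}.
$$

Its cost is $(1+o(1))(\delta+x/J)^2/2x=(2\beta+o(1))\log J$. With $\theta=\delta/\beta x$,

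$$
\log\mathbb Ee^{\theta Y}=-\theta\delta+\tfrac12\beta x\theta^2+O(x\theta^3)=-2\log J+o(1).
$$

Hence $F(z)\le J\theta^{-1}\mathbb Ee^{\theta Y}=o(1)$. Since $U(F(z))\le F(z)$, we conclude that $V\le(2\beta+o(1))\log J$.

*Lower bound for the node-signed network.* Fix a small $\eta>0$. Consider a step from $x\ge J^\eta$ with cost $I=I(z|x)\le2\beta\log J$. By (S1), $D\le(1+o(1))\sqrt{2Ix}$. Thus $Y$ has variance $(1+o(1))\beta x$, and its mean is at least $-(1+o(1))\sqrt{2Ix}$.

We use Cramér's moderate deviation theorem [18]. For a sum of $j$ independent identically distributed variables, tail probabilities at $o(j^{1/6})$ standard deviations are asymptotic to Gaussian tails. This is uniform when the exponential moments are bounded and the variances are bounded below. The variable $Y$ is such a sum with $j=\lceil x\rceil$, and we need only $O(\sqrt{\log J})$ standard deviations. Therefore

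$$
\mathbb P(Y\ge\sqrt x)\ge\exp\big[-(1+\eta)I/\beta-C_\eta\big],
$$

which gives

$$
\log F(z)\ge\log J+\tfrac12\log x-(1+\eta)I/\beta-C_\eta . \tag{S9}
$$

Take a path from $x_0=J^2$ whose total cost is at most $2\beta(1-2\eta)\log J$. Put $e_t=(2\log J-\log x_t)_+$. As long as $x_t\ge J^\eta$, Eq. (S9) yields

$$
e_{t+1}\le\tfrac12e_t+(1+\eta)I(z_t|x_t)/\beta+C_\eta .
$$

Since $e_0=0$, for large $J$ we have

$$
e_{t+1}\le2C_\eta+2(1-\eta)\log J\le(2-\eta)\log J .
$$

By induction, $x_t\ge J^\eta$ for every $t$, so the path never reaches zero. Thus $V\ge U(J^2)\ge2\beta(1-2\eta)\log J$, which proves (ii).

*The link-signed network.* Here $\kappa=1$ and $b=O(J)$. Equation (S2) at $x=CJ^2$, together with $U(x)\le x$, gives $V=O(J^2)$.

There is only one type, so $F=\phi$. The second and fourth moments of $X_z$ give

$$
\phi(z)\ge\mathbb E(X_z-\mathbb EX_z)_+\ge c_1J\sqrt z\qquad\text{for }z\ge1 .
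$$

Put $x_1=c_1^2J^2/2$, so that $\phi(x_1/2)\ge x_1$ for large $J$. Every path from $x_1$ to zero has a step with $x\ge x_1>\phi(z)$. Since $\phi$ is nondecreasing, this step has $z<x/2$. Its cost is at least $\frac12(1-\log2)x_1$. Hence $V\ge cJ^2$, which proves (iii). ∎
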